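# Spurious Principal Components under Inverse Wishart Priors for Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian functional principal components method of Suarez and Ghosal (2017) puts an inverse Wishart prior on the covariance of $K$ coefficients observed with noise. We ask what the posterior reports when the process has only $r<K$ components. For Gaussian data on a fixed grid that follow one of the candidate models, the prior on $K$ generically fails to remove the surplus. The posterior reports $K-r$ extra eigenvalues of order $n^{-1/3}$, determined by a cubic matrix equation in the prior scale and the mean function. Equal-tailed credible intervals for the noise variance and the true nonzero eigenvalues then have coverage tending to zero.

When the mean and noise variance are known, we let the dimension grow. Suppose the true covariance is bounded, the degrees of freedom exceed $K$ by at least one and are of order $K$, the prior scale is well conditioned with least eigenvalue $\ell=o(n)$, and $K^3=o(n\ell^2)$. Then the posterior contracts at the operator norm rate $\sqrt{K/n}$ if and only if the least true eigenvalue is at least of order $\{\ell^2/(nK)\}^{1/4}$. For a fixed prior and a fixed singular truth in this setting, the relaxation time of the Gibbs sampler is asymptotic to $1/(3x^2)$, where $x$ is the least spurious eigenvalue.

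**Keywords:** principal components, functional data, inverse Wishart prior, posterior contraction, spectral gap.

## 1 Introduction

Functional principal components are useful when a few directions account for the variation in a sample of curves. Covariances of low rank are therefore a central test case for any method of estimating them.

Suarez and Ghosal (2017) expand each curve in $J$ basis functions, restrict it to a $K$-dimensional subspace, and give the coefficients an inverse Wishart covariance. They interpret $K$ as the number of principal components and put a prior on $(J,K)$. Zhang et al. (2023) use the same construction. The available contraction rate, $n^{-1/2}\log n$, is for a fixed $K$ and a nonsingular $K\times K$ truth. However, the subspace attached to $(J,K)$ is fixed by the hyperparameters. To contain even one true component, it may need many dimensions, and the true $K\times K$ covariance is then singular.

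The sensitivity of inverse gamma priors near zero is familiar (Gelman, 2006; Frühwirth-Schnatter and Wagner, 2010), but the asymptotic theory we know concerns other situations. Lee and Lee (2018) obtain optimal rates for inverse Wishart priors on a directly observed covariance. Bochkina and Green (2014) treat boundary parameters, including a variance component, under priors that behave like a power at the boundary. Drton et al. (2026) find the logarithmic terms in the marginal likelihood of probabilistic principal components under smooth positive priors on the loadings. The closest mechanism occurs for non-local priors (Johnson and Rossell, 2010; Rossell and Telesca, 2017), where an exponential barrier pushes null coefficients away from zero. Our exponent $1/3$ comes from the same balance between a barrier and a quadratic log likelihood.

On the computational side, centered Gibbs samplers are known to slow down when the latent variance is small (Papaspiliopoulos et al., 2007). The bounded mixing times of Yang and Rosenthal (2023) and Ascolani and Zanella (2024) require conditions that exclude a singular truth.

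In this paper we first find the limit of the full hierarchical posterior on a fixed grid, with the mean, the noise variance and $(J,K)$ all unknown. We then take the mean and noise variance as known. Under an explicit condition on the hyperparameters, the posterior of the shrinkage matrix turns out to be log-concave for every data set. For well-conditioned prior scales, this gives the order of the prior's bias in growing dimension. It also gives the exact asymptotic spectral gap of the Gibbs sampler at a singular truth, in bounded dimension or for an isotropic scale.

Section 2 collects standard facts, and Section 3 describes the model. Section 4 contains the results and their proofs. Section 5 discusses their scope.

## 2 Background

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the Loewner order, and $X^+$ for the Moore–Penrose inverse. The second derivative of $V$ in direction $H$ is $V''[H]$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, probability refers to the joint law of the data and one posterior draw.

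**(F1)** Let a density be proportional to $e^{-V}$ on an open convex subset of $\mathbb R^p$, with $V''$ positive definite. For bounded smooth $h$,
$$\operatorname{Var}h\le \mathrm E\sup_{H\ne0}\frac{(\partial_Hh)^2}{V''[H]}$$
(Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). Suppose also that $V''[H]\ge m|H|^2$. Then a linear functional of norm one deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$, and the mean squared distance to the mode is at most $p/m$.

**(F2)** The unit sphere of $\mathbb R^K$ has a net of at most $9^K$ points over which $\|H\|\le2\max|v'Hv|$ for every symmetric $H$. For $K\le n$, the singular values of a $K\times n$ standard Gaussian matrix lie within $\sqrt K+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012).

**(F3)** For positive semidefinite matrices, $\|X^{1/3}-Y^{1/3}\|\le\|X-Y\|^{1/3}$ (Bhatia, 1997, Theorem X.1.1).

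**(F4)** For a positive definite block matrix,
$$\Sigma^{-1}=\begin{pmatrix}0&0\\0&\Sigma_{22}^{-1}\end{pmatrix}+Z(\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})^{-1}Z',\qquad Z=\begin{pmatrix}I\\-\Sigma_{22}^{-1}\Sigma_{21}\end{pmatrix}.$$

**(F5)** The two marginal chains of a Gibbs sampler alternating between $\Sigma$ and $\beta$ have the same spectral gap (Liu et al., 1994). Its reciprocal, the relaxation time, is
$$t_{\rm rel}=\sup_f\frac{\operatorname{Var}f(\Sigma)}{\mathrm E\operatorname{Var}\{f(\Sigma)\mid\beta\}}=\sup_g\frac{\operatorname{Var}g(\beta)}{\mathrm E\operatorname{Var}\{g(\beta)\mid\Sigma\}}.$$
The suprema may be taken over square integrable or over bounded functions.

## 3 Model, Priors, and Gibbs Sampler

### 3.1 Full Model

There are $n$ curves observed at $T$ common points. Each model $m=(J,K)$, with $1\le K\le J<T$, has positive prior mass. It has a fixed $T\times K$ design matrix $G$ of full column rank, denoted $H_JU_K$ by Suarez and Ghosal (2017). Its range $\mathcal U_m$ lies in the span of the first $J$ discretized basis functions, and equals that span when $K=J$. Given $m$,
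$$Y_i\sim N_T(G\beta_i,\sigma^2I),\quad \beta_i\sim N_K(\theta,\Sigma),\quad \theta\sim N_K(\theta_0,\tau\Sigma),\quad \Sigma^{-1}\sim\text{Wishart}(\nu,L^{-1}),\tag{1}$$
and $\sigma^2$ has an independent inverse gamma prior. The scale $L$ is positive definite. We assume $\nu\ge K+1$ throughout, which includes their default $\nu=2K$.

A linear change of the coefficients preserves the form of (1), so we take $G'G=I$. The mean function is $\mu=G\theta$ and the covariance function is $\Gamma=G\Sigma G'$. The eigenvectors of $\Gamma$ are the principal components. The *full sampler* updates $\beta=(\beta_1,\dots,\beta_n)$, $\theta$, $\Sigma$ and $\sigma^2$ in turn from their full conditionals.

### 3.2 Reduced Model

The contraction theorem of Suarez and Ghosal fixes $m$ and $\sigma^2$ and sets the mean to zero. Put $y_i=G'Y_i/\sigma$, and measure $\Sigma$ and $L$ in units of $\sigma^2$. This gives
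$$y_i\sim N_K(0,I+\Sigma),\qquad \Sigma^{-1}\sim\text{Wishart}(\nu,L^{-1}).\tag{2}$$

As in Everson and Morris (2000), we parametrize by a shrinkage matrix. Let
$$R=\Sigma(I+\Sigma)^{-1},\qquad A=I-R,\qquad S=n^{-1}\textstyle\sum_iy_iy_i'.$$
Then $A^{-1}=I+\Sigma$ and $R^{-1}=I+\Sigma^{-1}$, and the Jacobian of $R\mapsto\Sigma$ is $(\det A)^{-K-1}$. The posterior density on $0\prec R\prec I$ is therefore proportional to $e^{-V}$, where
$$2V(R)=-a\log\det A+b\log\det R-n\operatorname{tr}(SR)+\operatorname{tr}(LR^{-1}),\tag{3}$$
with $a=n+\nu-K-1\ge n$ and $b=\nu+K+1$. We set $V=\infty$ elsewhere. Define
$$\ell=\lambda_{\min}(L),\qquad \xi=(\ell/n)^{1/3},\qquad \delta=b/(n\xi^2).$$

The Gibbs sampler for (2) alternates between
$$\beta_i\mid\Sigma\sim N_K(Ry_i,R),\qquad \Sigma^{-1}\mid\beta\sim\text{Wishart}\big(n+\nu,(L+\beta\beta')^{-1}\big).\tag{4}$$
The Fisher information about $R$ in the first of these laws, in direction $H$, is
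$$\mathcal I[H]=n\operatorname{tr}(HSHR^{-1})+\tfrac n2\operatorname{tr}(R^{-1}HR^{-1}H).\tag{5}$$

## 4 Asymptotic Results

We begin with the full model. Let the $Y_i$ be independent $N_T(\mu_0,\sigma_0^2I+\Gamma_0)$ vectors, where $\sigma_0>0$ and $\Gamma_0$ has rank $r$. Let $Q$ be the projection onto the range of $\Gamma_0$. Call $m$ *adequate* if $\mathcal U_m$ contains this range and $\mu_0$.

For adequate $m$, let the $K-r$ columns of $N$ be an orthonormal basis of the part of $\mathcal U_m$ orthogonal to the true components. Put
$$B_m=N'\{GLG'+\tau^{-1}(\mu_0-G\theta_0)(\mu_0-G\theta_0)'\}N.$$
The proof below shows that
$$X^3-\frac{\operatorname{tr}X}{T-r}X^2=\sigma_0^4B_m\tag{6}$$
has a unique positive definite solution $X_m$. Set
$$s_m=\frac{\operatorname{tr}X_m}{T-r},\qquad c_m=\tfrac34\operatorname{tr}(B_mX_m^{-1}),$$
with $s_m=c_m=0$ when $K=r$.

**Theorem 1.** *In model (1), fix $T$, the truth and the hyperparameters, and suppose that some model is adequate. Let $Z_m$ be the marginal likelihood of $m$ divided by the true likelihood.*

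*(a) In probability, $n^{-1/3}\log Z_m\to-c_m$ if $m$ is adequate, and $n^{-1/3}\log Z_m\to-\infty$ otherwise. The posterior thus concentrates on the adequate models that minimize $c_m$.*

*(b) Under the posterior given an adequate $m$, in probability,*
$$n^{1/3}(\Gamma-\Gamma_0)\to NX_mN'+s_mQ,\qquad n^{1/3}(\sigma^2-\sigma_0^2)\to-s_m,\qquad n^{1/3}(\mu-\mu_0)\to0.$$

By (6), $X_m$ and $B_m$ have the same eigenspaces. When their eigenvalues are simple, the posterior becomes certain of the shape of each spurious component. If the second term of $B_m$ dominates, the leading spurious component is approximately the part of $\mu_0-G\theta_0$ orthogonal to the true components.

**Corollary 1.** *In the setting of Theorem 1, let $1\le r<J_0<T$. Suppose that $\mu_0$ and the range of $\Gamma_0$ lie in the span of the first $J_0$ basis functions. For almost every such range, $\Pi(K\ge J_0\mid Y_1,\dots,Y_n)\to1$ in probability. Moreover, equal-tailed credible intervals of any fixed level, for $\sigma^2$ and for each of the $r$ leading eigenvalues, have coverage tending to zero.*

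We next consider model (2) with true covariance $\Sigma_0\succeq0$. Now $K,\nu,L$ and $\Sigma_0$ may depend on $n$.

**Condition A.** For a constant $\kappa$, we have $\nu\le\kappa K$, $\|L\|\le\kappa\ell$ and $\|\Sigma_0\|\le\kappa$. Also $\ell=o(n)$ and $K^3=o(n\ell^2)$.

The condition holds whenever the prior and the truth are fixed. It implies $\xi\to0$, $\delta\to0$ and $n\xi^2\to\infty$. Its last requirement says exactly that the sampling error $\sqrt{K/n}$ is $o(\xi)$.

**Theorem 2.** *Assume Condition A in model (2). Let $\eta=M_n\sqrt{K/n}$ for any $M_n\to\infty$, and let $\rho=\xi^3/\max\{\lambda_{\min}(\Sigma_0),\xi\}^2$.*

*(a) With probability tending to one, $\|\Sigma-\Sigma_0-n^{-1}R^{-1}LR^{-1}\|\le\eta$.*

*(b) With probability tending to one, $c\rho-\eta\le\|\Sigma-\Sigma_0\|\le C\rho+\eta$, where $c$ and $C$ depend only on $\kappa$.*

*(c) Suppose that $\Sigma_0$ is singular and that its least positive eigenvalue, if any, is of larger order than $\xi$. Let $P$ be the projection onto its null space, and put $X_n=(PLP/n)^{1/3}$. Then $\|\Sigma-\Sigma_0-X_n\|=o_P(\xi)$.*

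By (b), the posterior contracts at rate $\sqrt{K/n}$ if and only if $\rho=O(\sqrt{K/n})$, that is,
$$\lambda_{\min}(\Sigma_0)\gtrsim\{\ell^2/(nK)\}^{1/4}.$$
For a fixed prior the threshold is $n^{-1/4}$, although eigenvalues much larger than $n^{-1/2}$ are already detectable. For $\nu=2K$ and $L=KI$, Condition A allows every $K=o(n)$, and the error at a singular truth is of exact order $(K/n)^{1/3}$.

**Theorem 3.** *Let $t_{\rm rel}$ be the relaxation time of the sampler (4).*

*(a) For every dimension and every data set, if $\delta<3$, then*
$$t_{\rm rel}\le1+\frac3{3-\delta}\left\{\frac13\Big(\frac n\ell\Big)^{2/3}+\|S\|\Big(\frac n{2\ell}\Big)^{1/2}\right\}.$$

*(b) Under the assumptions of Theorem 2(c), let $x_n$ be the least positive eigenvalue of $X_n$, so that $\xi\le x_n\le\kappa^{1/3}\xi$. Then*
$$\frac{1-o_P(1)}{3x_n^2}\le t_{\rm rel}\le\frac{1+o_P(1)}{3\xi^2}.$$
*If $K$ is bounded, or if $L=\ell I$, then $3x_n^2t_{\rm rel}\to1$ in probability.*

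*(c) In the setting of Theorem 1, run the full sampler at stationarity in an adequate model with $K>r$. There is a fixed unit vector $v$ such that the lag-$k$ autocorrelation of $\log(v'\Sigma^{-1}v)$ tends to one in probability whenever $k=o(n^{2/3})$.*

### 4.1 Proofs

The term $b\log\det R$ in (3) is concave. The first lemma shows that the likelihood and the barrier together compensate for it.

**Lemma 1.** *If $\delta<3$, then for all $0\prec R\prec I$ and all symmetric $H$,*
$$V''[H]\ge(1-\delta/3)\left\{\tfrac n2\|H\|_F^2+\operatorname{tr}(LR^{-1}HR^{-1}HR^{-1})\right\},\tag{7}$$
$$\mathcal I[H]\le\frac3{3-\delta}\left\{\frac1{3\xi^2}+\frac{\|S\|}{\sqrt{2\xi^3}}\right\}V''[H].\tag{8}$$
*In particular, $V''[H]\ge(n/3)\|H\|_F^2$ when $\delta\le1$.*

*Proof.* Differentiating (3) twice gives
$$2V''[H]=a\operatorname{tr}(A^{-1}HA^{-1}H)-b\operatorname{tr}(R^{-1}HR^{-1}H)+2\operatorname{tr}(LR^{-1}HR^{-1}HR^{-1}).$$
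Work in an eigenbasis of $R$, with eigenvalues $d_i\in(0,1)$. Put $g_{ij}=d_id_j$ and $e_{ij}=d_i+d_j$. The first term is at least $n\sum H_{ij}^2$. The second equals $-n\delta\xi^2\sum H_{ij}^2/g_{ij}$. Since $L\succeq\ell I$, the third is at least $n\xi^3\sum H_{ij}^2e_{ij}/g_{ij}^2$.

By the inequality of arithmetic and geometric means,
$$g_{ij}+\xi^3e_{ij}/g_{ij}\ge g_{ij}+2\xi^3g_{ij}^{-1/2}\ge3\xi^2.\tag{9}$$
The absolute value of the second term is thus at most $\delta/3$ times the sum of the lower bounds for the other two. This proves (7).

Next, (5) gives $\mathcal I[H]\le\frac n2\sum H_{ij}^2(1+\|S\|e_{ij})/g_{ij}$. The left side of (9) is also at least $2(\xi^3e_{ij})^{1/2}$, and $e_{ij}\le2$. Hence
$$\frac{1+\|S\|e_{ij}}{g_{ij}+\xi^3e_{ij}/g_{ij}}\le\frac1{3\xi^2}+\frac{\|S\|}{\sqrt{2\xi^3}}.$$
A termwise comparison with (7) proves (8). □

For a unit vector $v$, write
$$\alpha=v'A^{-1}v,\qquad w=v'R^{-1}v,\qquad z=v'R^{-1}LR^{-1}v.$$
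The rank-one formulas for determinants and inverses give, for $-1/w<t<1/\alpha$,
$$2\{V(R+tvv')-V(R)\}=-a\log(1-t\alpha)+b\log(1+tw)-nt\,v'Sv-\frac{tz}{1+tw}.\tag{10}$$
The second derivative of (10) in $t$ is
$$\frac{a\alpha^2}{(1-t\alpha)^2}-\frac{bw^2}{(1+tw)^2}+\frac{2zw}{(1+tw)^3}.\tag{11}$$
For fixed $t$ and $v$, translation invariance of Lebesgue measure gives the posterior inequality
$$\mathrm E\exp\{V(R)-V(R+tvv')\}\le1.\tag{12}$$
We use it to show that a typical posterior draw nearly solves $\nabla V=0$ in operator norm.

**Lemma 2.** *Assume Condition A. Let $\eta=M_n\sqrt{K/n}=o(\xi)$ with $M_n\to\infty$, and fix any sequence of data sets with $\|S-I-\Sigma_0\|\le\eta$. With posterior probability tending to one,*
$$\|\Sigma\|\le C,\qquad R\succeq(\xi/3)I,\qquad\|\nabla V(R)\|\le Cn\eta.$$

*Proof.* Draw $(\Sigma,\beta)$ from the joint posterior. The first law in (4), together with $R\preceq I$ and (F2), gives $\|\beta\|\le C\sqrt n$ with probability tending to one. The second gives $\|\Sigma\|\le(\|L\|+\|\beta\|^2)/\lambda_{\min}(W)$ for some $W\sim\text{Wishart}(n+\nu,I)$. The first assertion follows from (F2).

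Let $\bar R$ be the posterior mean of $R$. Lemma 1, (F1) and (F2) give
$$\Pr(\|R-\bar R\|>\eta)\le2\cdot9^Ke^{-n\eta^2/24}\to0.$$
For the second assertion, it is thus enough to show that $\lambda_{\min}(\bar R)\ge\xi/2$ for large $n$. Suppose this fails along a subsequence, and let $v$ be a corresponding unit eigenvector. On an event of probability tending to one, $\|Rv\|\le\{1/2+o(1)\}\xi$ and $\|A^{-1}\|\le C$. Since $A^{-1}=I+R+RA^{-1}R$, on this event
$$\alpha\le1+\{1/2+o(1)\}\xi,\qquad w\ge\frac1{v'Rv}\ge\frac{2-o(1)}\xi.$$
We also have $z\ge\ell w^2$, $v'Sv\ge1-\eta$ and $a-n\le b=o(n\xi^2)$.

Take $t=\xi/2$ and put $\zeta=tw\ge1-o(1)$. The first and third terms of (10) sum to at most $\{3/8+o(1)\}n\xi^2$. So (10) is at most
$$n\xi^2\left\{\frac38+o(1)+\delta\zeta-\frac{2\zeta^2}{1+\zeta}\right\}\le-\frac{n\xi^2}2$$
for large $n$. This contradicts (12), because $n\xi^2\to\infty$.

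Finally, let $\mathcal G$ be the event that the first two assertions hold. On $\mathcal G$, every unit $v$ has $\alpha\le C$, $w\le3/\xi$ and $zw\le27\kappa n$. Thus (11) gives, for $|t|\le\eta$,
$$V(R+tvv')-V(R)\le t\,v'\nabla V(R)v+C_1nt^2.$$
Apply (12) and Markov's inequality with $t=\pm\eta$ to obtain
$$\Pr\{\mathcal G,\ |v'\nabla V(R)v|>(C_1+1)n\eta\}\le2e^{-n\eta^2}.$$
A union bound over the net in (F2) completes the proof. □

The last lemma supplies a slowly moving function for the Gibbs sampler.

**Lemma 3.** *Consider a sequence of posteriors (3) with $\delta\le1$, unit vectors $v$, and positive numbers $x\to0$ with $b=o(nx^2)$. Suppose that, in posterior probability, $\alpha\to1$, $xw\to1$ and $z/(nx)\to\gamma\in(0,\infty)$. Then $f=\log(v'\Sigma^{-1}v)$ satisfies*
$$\operatorname{Var}f\ge\frac{2-o(1)}{(1+2\gamma)nx^2}.$$

*Proof.* Choose sets $\mathcal G$ of probability tending to one on which the three convergences are uniform. Disintegrate the posterior along lines parallel to $vv'$. Adding $tvv'$ to $R$ adds $t$ to $u=1/w$, so $u$ is a coordinate on each line, and $f=\log(1/u-1)$.

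With probability tending to one, the line drawn gives conditional mass at least $1/2$ to $\mathcal G$. Take any sequence of such lines, and let $u_0$ be the conditional mode. The conditional potential has curvature at least $n/3$. By (F1) and Chebyshev's inequality, $u_0$ is within $3/\sqrt n=o(x)$ of a point of $\mathcal G$. Hence $u_0/x\to1$. By (11), the curvature at distance $O(n^{-1/2})$ from $u_0$ is $n\{1+2\gamma+o(1)\}/2$.

The density of $\sqrt n(u-u_0)$ at $s$, divided by its value at zero, therefore converges to $e^{-(1+2\gamma)s^2/4}$ and is bounded by $e^{-s^2/6}$. By dominated convergence and the delta method, $\sqrt n\,x\{f-f(u_0)\}$ converges in law to $N(0,2/(1+2\gamma))$. Variance is lower semicontinuous under weak convergence, and $\operatorname{Var}f\ge\mathrm E\operatorname{Var}(f\mid\text{line})$. □

*Proof of Theorem 1.* Put $\omega=(\mu,\sigma^2I+\Gamma)$, with true value $\omega_0=(\mu_0,\Omega_0)$. Let $\hat\omega=\omega_0+O_P(n^{-1/2})$ consist of the sample mean and the sample covariance with divisor $n$. The log likelihood ratio is
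$$\Lambda_n(\omega)=n\{\mathrm{KL}(\hat\omega,\omega_0)-\mathrm{KL}(\hat\omega,\omega)\},$$
where KL is the Kullback–Leibler divergence between the corresponding normal laws. The first term is $O_P(1)$. For $\hat\omega$ near $\omega_0$ and all $\omega$, we have $\mathrm{KL}(\hat\omega,\omega)\ge c\min(1,\|\omega-\hat\omega\|^2)$.

Since $K<T$, the linear map $(\theta,\Sigma,\sigma^2)\mapsto\omega$ is injective, and the image of $\{\Sigma\succeq0,\sigma^2\ge0\}$ is closed. If this image contains $\omega_0$, comparison of least eigenvalues gives $\sigma^2=\sigma_0^2$ and then $\Gamma=\Gamma_0$, so $m$ is adequate. An inadequate model therefore has $Z_m\le e^{-cn}$ with probability tending to one.

Now let $m$ be adequate. Introduce local coordinates $\vartheta=(u,E,t)$ by
$$\mu=\mu_0+n^{-1/3}u,\qquad\Gamma=\Gamma_0+n^{-1/3}E,\qquad\sigma^2=\sigma_0^2+n^{-1/3}t,$$
where $u$ and $E$ are supported on $\mathcal U_m$. Put $X=N'EN$. For each fixed $D\ge1$, the bound on KL gives
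$$\sup_{\|\vartheta\|>D}\Lambda_n\le-cD^2n^{1/3}\tag{13}$$
with probability tending to one, where $c$ does not depend on $D$. Uniformly on $\|\vartheta\|\le D$, a Taylor expansion gives
$$\Lambda_n=-n^{1/3}q(\vartheta)+O_P(n^{1/6}),\qquad q=\tfrac12u'\Omega_0^{-1}u+\tfrac14\|\Omega_0^{-1/2}(E+tI)\Omega_0^{-1/2}\|_F^2.\tag{14}$$

Let $L_\theta=L+\tau^{-1}(\theta-\theta_0)(\theta-\theta_0)'$. The prior density is proportional to
$$(\det\Sigma)^{-(\nu+K+2)/2}\exp\{-\operatorname{tr}(L_\theta\Sigma^{-1})/2\}\,\pi(\sigma^2).$$
Put $N_1=G'N$. Then $N_1'L_\theta N_1\to B_m$ uniformly on $\|\vartheta\|\le D$, and (F4) gives $\Sigma^{-1}\succeq n^{1/3}N_1X^{-1}N_1'$. For each $\varepsilon>0$, the determinant factor times $\exp\{-\varepsilon\operatorname{tr}(L\Sigma^{-1})/2\}$ is bounded. So, for large $n$, the prior density on $\|\vartheta\|\le D$ is at most
$$C_\varepsilon\exp\{-(1-2\varepsilon)n^{1/3}\operatorname{tr}(B_mX^{-1})/2\},\tag{15}$$
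and it vanishes unless $X\succ0$.

Conversely, on a compact set of $\vartheta$ with $X\succ0$, the matrix $\Sigma$ is positive definite for large $n$, and (F4) gives
$$\Sigma^{-1}=n^{1/3}N_1X^{-1}N_1'+O(1).\tag{16}$$
On such a set the log prior density is $-n^{1/3}\operatorname{tr}(B_mX^{-1})/2+o(n^{1/3})$.

Define $\Phi=q+\operatorname{tr}(B_mX^{-1})/2$ when $X\succ0$, and $\Phi=\infty$ otherwise. This function is lower semicontinuous, coercive and strictly convex, so it has a unique minimizer $\vartheta_*$. Integrating over small balls about $\vartheta_*$, whose volumes in the original coordinates are polynomial in $n$, gives $n^{-1/3}\log Z_m\ge-\Phi(\vartheta_*)-o_P(1)$. The matching upper bound follows from (13)–(15) on taking $D$ large and $\varepsilon$ small. Applied outside a neighborhood of $\vartheta_*$, where $\inf\Phi>\Phi(\vartheta_*)$, the same bound shows that the posterior of $\vartheta$ concentrates at $\vartheta_*$.

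It remains to minimize $\Phi$. Decompose $\mathbb R^T$ into the range of $Q$, the range of $N$, and $\mathcal U_m^\perp$. The matrix $\Omega_0$ is block diagonal and equals $\sigma_0^2I$ on the last two spaces. For given $X$ and $t$, the best choice is $u=0$ and $E=NXN'-tQ$, which leaves
$$q=\frac{\|X+tI\|_F^2+(T-K)t^2}{4\sigma_0^4}.$$
This is least at $t=-\operatorname{tr}X/(T-r)$. We are left with the strictly convex function
$$\frac1{4\sigma_0^4}\left\{\operatorname{tr}X^2-\frac{(\operatorname{tr}X)^2}{T-r}\right\}+\frac12\operatorname{tr}(B_mX^{-1}).$$
Its stationarity equation is (6), which proves that $X_m$ exists and is unique. Stationarity under rescaling of $X$ shows that the first term is half the second at $X_m$. The minimum is therefore $c_m$. □

*Proof of Corollary 1.* The model $(J_0,J_0)$ is adequate. If $\mathcal U_m$ does not contain $\mathcal U_{(J_0,J_0)}$, the $r$-dimensional subspaces of their intersection form a null set among those of $\mathcal U_{(J_0,J_0)}$. There are finitely many models, so for almost every range, all adequate models have $K\ge J_0>r$, and hence $s_m>0$.

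By Theorem 1(b) and Weyl's inequality, $n^{1/3}\{\lambda_j(\Gamma)-\lambda_j(\Gamma_0)\}\to s_m$ for $j\le r$ in each adequate model. The posterior probabilities of $\lambda_j(\Gamma)\le\lambda_j(\Gamma_0)$ and of $\sigma^2\ge\sigma_0^2$ thus tend to zero, which gives the claim about coverage. □

*Proof of Theorem 2.* It suffices to treat sequences $M_n$ that grow so slowly that $\eta=o(\xi)$. Constant multiples of $\eta$ are harmless because $M_n$ is arbitrary. By (F2), the data satisfy the hypothesis of Lemma 2 with probability tending to one. From (3),
$$\Sigma-(S-I)-\frac1nR^{-1}LR^{-1}=\frac2n\nabla V(R)-\frac{a-n}nA^{-1}-\frac bnR^{-1}.$$
By Lemma 2, the first term on the right is $O(\eta)$. The other two are $O\{b/(n\xi)\}=O(\sqrt{\delta b/n})=o(\eta)$. This proves (a).

Put $\lambda=\max\{\lambda_{\min}(\Sigma_0),\xi\}$. Part (a) gives $\Sigma\succeq\Sigma_0-\eta I$. With the first two assertions of Lemma 2, this yields $\lambda_{\min}(R)\ge c\lambda$. Hence $\|R^{-1}LR^{-1}\|/n\le C\rho\le C\xi$, which proves the upper bound in (b). That bound in turn gives $\lambda_{\min}(R)\le\lambda_{\min}(\Sigma)\le C\lambda$. Therefore
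$$\|R^{-1}LR^{-1}\|/n\ge\xi^3/\lambda_{\min}(R)^2\ge c\rho,$$
which proves the lower bound.

For (c), put $X=P\Sigma P$. We have $\|\Sigma-\Sigma_0\|\le C\xi$, and $X\succeq(\xi/3)P$ because $\Sigma\succeq R$. Apply (F4) with the null space as the second block. The matrix $Z$ is bounded, and the least eigenvalue of the Schur complement is of larger order than $\xi$. Thus $R^{-1}=X^++o(1/\xi)$, and (a) becomes
$$\Sigma-\Sigma_0=n^{-1}X^+LX^++o(\xi).$$
The leading term is supported on the null space, so $\Sigma-\Sigma_0=X+o(\xi)$. Multiplying the display by $X$ on both sides gives $X^3=PLP/n+o(\xi^3)$. By (F3), $X=X_n+o(\xi)$, which proves (c). We have also shown that
$$R^{-1}=X_n^++o_P(1/\xi).\tag{17}$$
□

*Proof of Theorem 3.* **Part (a).** For bounded $g(\beta)$, put $h(R)=\mathrm E(g\mid R)$ and $\psi(R)=\operatorname{Var}(g\mid R)$. The derivative $\partial_Hh$ is the conditional covariance of $g$ with the score. The Cauchy–Schwarz inequality therefore gives
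$$(\partial_Hh)^2\le\psi\,\mathcal I[H].\tag{18}$$
By (F1) and (8), $\operatorname{Var}h$ is at most $\mathrm E\psi$ times the constant in (8). Since $\operatorname{Var}g=\operatorname{Var}h+\mathrm E\psi$, the claim follows from (F5). This passage from a Poincaré inequality to a Gibbs spectral gap is known; see Gu et al. (2026).

**Part (b), two-sided bound.** The upper bound follows from (a), because $\|S\|=O_P(1)$ and $\xi\to0$. For the lower bound, take a unit vector $v$ with $X_nv=x_nv$. By Theorem 2(c) and (17), Lemma 3 applies with $x=x_n$ and $\gamma=1$. It gives $\operatorname{Var}f\ge\{2-o_P(1)\}/(3nx_n^2)$.

The function $f$ is square integrable, since it is so under the prior and the likelihood is bounded. Given $\beta$, the variable $v'\Sigma^{-1}v$ is a multiple of a $\chi^2_{n+\nu}$ variable. Since $\operatorname{Var}\log\chi_k^2\le2/(k-2)$, we have $\operatorname{Var}(f\mid\beta)\le2/n$. Now (F5) gives the lower bound. If $L=\ell I$, then $x_n=\xi$ and the bounds match.

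**Part (b), bounded $K$.** We must show that $\operatorname{Var}h\le\{1+o(1)\}\mathrm E\psi/(3x_n^2)$ uniformly in $g$. The estimates below hold on sets of data whose probability tends to one. Let $\hat R$ be the mode, choose $\varrho$ with $n^{-1/2}\ll\varrho\ll\xi$, and put $\mathcal D=\{\|R-\hat R\|_F<2\varrho\}$.

By (F1), the posterior mass of $\mathcal D$ tends to one. So $\mathcal D$ contains a point satisfying (17), and since $\varrho=o(\xi)$, (17) holds uniformly on $\mathcal D$. Note that $X_n^+LX_n^+=nX_n$. In an eigenbasis of $X_n$, the inequality $s+1/s\ge2$ gives $\operatorname{tr}(X_nHX_n^+H)\ge\|PHP\|_F^2$. Thus, on $\mathcal D$, (7) and (5) give
$$V''[H]\ge\{1-o(1)\}\frac n2\big(\|H\|_F^2+2\|PHP\|_F^2\big),\qquad \mathcal I[H]\le\frac{n\|PHP\|_F^2}{2x_n^2}+o(n\xi^{-2})\|H\|_F^2.$$
Hence $\mathcal I\le\{1+o(1)\}V''/(3x_n^2)$ there. Let $\bar h$ be the mean of $h$ given $\mathcal D$. Applying (F1) on $\mathcal D$ and using (18),
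$$\mathrm E\{(h-\bar h)^2;\mathcal D\}\le\frac{1+o(1)}{3x_n^2}\,\mathrm E\psi.\tag{19}$$

For the complement, use polar coordinates $R=\hat R+tH$ with $\|H\|_F=1$, and let dots denote derivatives in $t$. The radial density is proportional to $e^{-W}$, where $W=V-(p-1)\log t$ and $p=K(K+1)/2$. The function $W$ is convex in $t$. For $t\ge\varrho$ and large $n$, we have $\dot W\ge\dot V/2\ge nt/6$. We claim that
$$\mathcal I[H]/\dot W^2=o(\xi^{-2})\quad\text{uniformly for }t\ge\varrho.\tag{20}$$

Put $d=\lambda_{\min}(R)$, so that $\mathcal I[H]\le Cn/d^2$, and fix a small $\varepsilon>0$. If $d\ge\varepsilon\xi$, the ratio in (20) is at most $C/(\varepsilon^2\xi^2n\varrho^2)$, as required.

If $d<\varepsilon\xi$, put $F(t)=\operatorname{tr}R^{-1}$. By (7), $3\ddot V\ge n+\ell\ddot F$. Since $\hat R\succeq(\xi/2)I$, we have $|\dot F(0)|\le C/\xi^2$, and for $\varepsilon\le1/(4K)$,
$$\dot F(t)=\frac{\operatorname{tr}\{R^{-2}(\hat R-R)\}}t\ge\frac1t\left(\frac\xi{2d^2}-\frac Kd\right)\ge\frac\xi{4d^2t}.$$
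Integrating from the mode gives, for $\varepsilon$ small enough,
$$3\dot V\ge nt+\frac{\ell\xi}{4d^2t}-Cn\xi\ge\frac{n\xi^2}d-Cn\xi\ge\frac{n\xi^2}{2d}.$$
The ratio is then at most $C/(n\xi^4)=o(\xi^{-2})$. This proves (20).

Let $\varphi$ be bounded and locally Lipschitz on a ray, with $\varphi(\varrho)=0$. Integration by parts over $t\ge\varrho$, with $\ddot W\ge0$, gives $\int\varphi^2e^{-W}\le2\int|\varphi\dot\varphi/\dot W|e^{-W}$. The Cauchy–Schwarz inequality then yields Hardy's inequality,
$$\int\varphi^2e^{-W}\le4\int(\dot\varphi/\dot W)^2e^{-W}.$$
Take $\varphi=\chi(t)(h-\bar h)$, where $\chi$ is zero up to $\varrho$, one beyond $2\varrho$, and linear between. Integrating over directions and using (18) and (20),
$$\mathrm E\{(h-\bar h)^2;\mathcal D^c\}\le o(\xi^{-2})\,\mathrm E\psi+\frac C{(n\varrho^2)^2}\,\mathrm E\{(h-\bar h)^2;\mathcal D\}.$$
Adding (19) gives the required bound on $\operatorname{Var}h$.

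**Part (c).** Given $(\theta,\sigma^2)$, the posterior of $\Sigma(\sigma^2I+\Sigma)^{-1}$ has the form (3), with $\nu+1$ in place of $\nu$ and $L_\theta/\sigma^2$ in place of $L$. Take $v=N_1e$, where $e$ is a unit eigenvector of $X_m$. By Theorem 1(b) and (16), $\alpha\to1$, while $n^{-1/3}w$ and $n^{-2/3}z$ converge to positive constants. Lemma 3, applied conditionally on $(\theta,\sigma^2)$, gives $\operatorname{Var}f\ge cn^{-1/3}$ with probability tending to one.

Center $f$. One sweep $\mathcal T$ of the sampler is a product of orthogonal projections in $L^2$ of the joint posterior. For each such projection $\mathcal P$ and any $g$,
$$\|\mathcal Pg-f\|_2^2=\|\mathcal P(g-f)\|_2^2+\|\mathcal Pf-f\|_2^2.$$
The last term is zero except at the update of $\Sigma$, where it is at most $2/n$ by the chi-squared bound above. Induction gives $\|\mathcal T^kf-f\|_2^2\le2k/n$. The lag-$k$ autocorrelation is therefore at least $1-(Ckn^{-2/3})^{1/2}$. □

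## 5 Discussion

Under the assumptions of Corollary 1, $K$ reflects the number of prior directions needed to contain the mean and the components, and it overstates their number. In the Canadian weather analysis of Suarez and Ghosal (2017), 96.1% of the posterior mass falls on $J=K=12$. This is compatible with the corollary, although real data need not satisfy its assumptions.

Reducing the prior scale shrinks the spurious components but slows the sampler. For $L=\ell I$, under the assumptions of Theorem 2(c), Theorems 2 and 3 together give
$$t_{\rm rel}\,\|\Sigma-\Sigma_0\|^2\to\tfrac13$$
in probability. In this regime, halving the error quadruples the relaxation time. Alternatively, Theorem 2(a) shows that subtracting $n^{-1}(I+\Sigma^{-1})L(I+\Sigma^{-1})$ from each draw restores the rate $\sqrt{K/n}$ under Condition A. We make no claim about the coverage of the corrected draws.

Theorem 1 keeps the grid fixed. In growing dimension, Theorems 2 and 3(b) assume a known mean and noise variance and a well-conditioned prior scale. The bound in Theorem 3(a) does not restrict the condition number, but it needs $\delta<3$. Very smooth prior covariance functions give scales with very small eigenvalues, so this can require a large $n$. We have not determined the spectral gap when $\delta\ge3$.
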